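# The price of Adagrad ellipsoids in trust region methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kohler, Adolphs and Lucchi shape the trust region of a Newton method with the RMSProp or the Adagrad matrix. They prove a rate for RMSProp and remark that no similar result can be established for Adagrad, whose matrix keeps growing. We show that, with exact gradients, the acceptance test keeps this matrix bounded, and we determine the resulting complexity. For the diagonal Adagrad ellipsoid with damping $\epsilon$ and exact Hessians, reaching an $(\epsilon_g,\epsilon_H)$-stationary point takes
$$\Theta\big(\epsilon_g^{-2}+\epsilon^{-3}\epsilon_g^{-3/2}+\epsilon^{-12}\epsilon_H^{-3}\big)$$
steps in the worst case. A Hessian error $\delta_H$ makes the cost exponential in $\delta_H/\epsilon$, already on a convex quadratic. If the matrix is raised to a power $p$, convergence is guaranteed if and only if $p\le 4/3$ for exact Hessians, and if and only if $p\le1$ for inexact ones. These results rest on a necessary and sufficient growth condition for trust region norms, which replaces uniform equivalence.

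## 1 Introduction

We study the problem $\min_{w\in\mathbb R^d}\mathcal L(w)$ for a non-convex $\mathcal L$ that is bounded below and has Lipschitz gradient and Hessian. We call such objectives *smooth*. A point is $(\epsilon_g,\epsilon_H)$-stationary if $\|\nabla\mathcal L\|\le\epsilon_g$ and $\lambda_{\min}(\nabla^2\mathcal L)\ge-\epsilon_H$ there. An ellipsoidal trust region (TR) method obtains its steps from
$$\min_s\; m_k(s):=\mathcal L(w_k)+g_k^\top s+\tfrac12 s^\top B_ks\quad\text{s.t.}\quad \|s\|_{A_k}:=(s^\top A_ks)^{1/2}\le\Delta. \tag{1}$$

Kohler, Adolphs and Lucchi [11] proposed to take $A_k$ from an adaptive gradient method. They show that the RMSProp norms are uniformly equivalent to the Euclidean norm and derive a complexity of $O(\max\{\epsilon_g^{-2}\epsilon_H^{-1},\epsilon_H^{-3}\})$. The Adagrad matrix [7] never forgets a gradient, so their argument does not cover it, although it also beats the sphere in their experiments. Moreover, they identify the Adagrad step with the ellipsoid of the *square root* of this matrix, but state their second-order method with the matrix itself. This suggests a question:

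*How fast may a trust region flatten before the method stops converging, and on which side of that limit is the Adagrad ellipsoid?*

To answer it we consider, for $p>0$ and $\epsilon\in(0,1]$, the full and diagonal matrices
$$A_k=\Big(I+\frac1\epsilon\sum_{j=0}^k g_jg_j^\top\Big)^p\qquad\text{and}\qquad A_k=\Big(I+\frac1\epsilon\operatorname{diag}\sum_{j=0}^k g_jg_j^\top\Big)^p. \tag{2}$$
For $p=1$ these are the Adagrad matrices of [11] divided by $\epsilon$, which only rescales the radius. We make three contributions.

- We give the exact growth condition on the norms under which TR methods converge (Theorem 1), and deduce the critical powers $4/3$ and $1$ in (2) (Theorem 2).
- We determine the worst-case complexity of the diagonal method up to constants, jointly in $\epsilon$, $\epsilon_g$ and $\epsilon_H$, for every $p<4/3$ (Theorem 3).
- We show that Hessian errors change the price of $p=1$ from polynomial to exponential (Theorem 4).

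## 2 Related work

**Variable norms.** Uniform equivalence is the standard hypothesis for iteration-dependent norms [4]. It underlies both [11] and the recent metric framework of Hu, Xie, Yuan and Zhang [10]. We know of no earlier matching lower bounds in terms of the conditioning of the norms.

**Unbounded model Hessians.** The closest analogue of Theorem 1 concerns growth of $B_k$ instead of $A_k$. Powell [13] allows $\|B_k\|$ to grow linearly, and divergent-series conditions appear in [3, 16]. Leconte and Orban [12] and Diouane, Habiboullah and Orban [6] give complexity bounds in that setting, which become exponential at linear growth. Here the Hessians are bounded, and for exact Hessians the threshold lies beyond linear growth.

**Radius rules and lower bounds.** Rieussec and Bastin [14] prove weighted summability of squared gradients for rules that tie the radius to the gradient norm. Curtis, Lubberts and Robinson [5] obtain $O(\max\{\epsilon_g^{-2},\epsilon_H^{-3}\})$ with a modified radius rule. We keep the classical rule. Our examples follow the strategy of Cartis, Gould and Toint [1, 2], who prescribe a run and then interpolate a function through it. The $\epsilon_g^{-2}$ lower bound for Newton steps is theirs, and we only adapt it to (2).

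**Adagrad.** Bounding the accumulator by the available decrease is an idea from first-order analyses such as [17]. Gratton, Jerad and Toint [8] and Gratton and Toint [9] study Adagrad-like TR methods, with powers in $(0,1)$, that never evaluate the objective. Those methods have no acceptance test, whereas our results come from the interaction of that test with the ellipsoid.

## 3 A growth condition in place of uniform equivalence

### 3.1 The framework

**Algorithm 1.** Input: $w_0$, $\gamma>1$, $\eta\in(0,1)$, a radius $\Delta=\Delta_{\rm init}$ and a cap $\Delta_{\max}\in[\Delta_{\rm init},\infty]$. For $k=0,1,\dots$:

1. Compute $g_k=\nabla\mathcal L(w_k)$, a symmetric $B_k$, and $A_k$.
2. Obtain a trial step $s$ from (1), and set $\rho=\dfrac{\mathcal L(w_k)-\mathcal L(w_k+s)}{m_k(0)-m_k(s)}$. Stop if the denominator vanishes.
3. If $\rho<\eta$, set $\Delta\leftarrow\Delta/\gamma$ and return to step 2.
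4. Otherwise set $w_{k+1}=w_k+s$, $\Delta_k=\Delta$ and $\Delta\leftarrow\min\{\gamma\Delta,\Delta_{\max}\}$.

This is the exact-gradient version of Algorithm 1 in [11], with two adjustments. We omit the line that zeroes small gradient estimates, which is never executed before $\epsilon_g$-stationarity is reached. Also, a rejected trial yields no new gradient, so each gradient enters (2) once. Appendix A.2 treats the alternative of adding it at every trial. Throughout, a *step* is an accepted trial.

**Assumption 1 (Normalization).** The Lipschitz constants $L_g,L_H$ of the gradient and Hessian and the gap $F=\mathcal L(w_0)-\inf\mathcal L$ are at most $1$. Moreover, $\Delta_{\rm init}\ge1$ and $\|B_k-\nabla^2\mathcal L(w_k)\|\le\delta_H\le1$.

This loses no generality. Replacing $\mathcal L$ by $\mathcal L(a\,\cdot)/M$, $B_k$ by $a^2B_k/M$, $\epsilon$ by $a^2\epsilon/M^2$ and $\Delta$ by $\Delta/a$ maps runs to runs.

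**Assumption 2 (Model decrease, as in [11]).** Each trial step is feasible and at least as good for $m_k$ as every feasible point along $-g_k$. If $\lambda_{\min}(B_k)<0$, the same holds along $\pm u$ for some unit vector $u$ with $u^\top B_ku\le\nu\lambda_{\min}(B_k)$, where $\nu\in(0,1]$ is fixed.

All upper bounds are stated under these assumptions. Hidden constants depend only on $\gamma,\eta,\nu,p$. We call a run *exact* if every trial step is a global minimizer of (1).

### 3.2 Convergence with degenerating norms

**Theorem 1 (Growth condition).** *Let $1\le\kappa_0\le\kappa_1\le\cdots$.*

*(a) If $I\preceq A_k\preceq\kappa_kI$, then for a constant $C_1=C_1(\gamma,\eta)$,*
$$\sum_k\frac{\|g_k\|^2}{\kappa_k^{3/4}+\delta_H\kappa_k}\le C_1. \tag{3}$$
*In particular, $\inf_k\|g_k\|=0$ whenever $\sum_k(\kappa_k^{3/4}+\delta_H\kappa_k)^{-1}=\infty$.*

*(b) If the latter series converges, there are matrices $I\preceq A_k\preceq\kappa_kI$, a smooth objective and an exact run with Hessian error at most $\delta_H$ such that $\inf_k\|g_k\|>0$.*

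**Why three quarters?** A unit gradient along the short axis promises a decrease of $\Delta/\sqrt\kappa$, while the Taylor error along the long axis can be $\Delta^3$. The two balance at $\Delta=\kappa^{-1/4}$, where the decrease is $\kappa^{-3/4}$. A Hessian error contributes $\delta_H\Delta^2$ and can lower the decrease to $1/(\delta_H\kappa)$.

**Proposition 1 (Bounded norms).** *Let $\delta_H=0$, $I\preceq A_k\preceq\kappa I$ and $\epsilon_g,\epsilon_H\in(0,1]$. An $(\epsilon_g,\epsilon_H)$-stationary point is reached within*
$$N=O\big(\epsilon_g^{-2}+\kappa^{3/4}\epsilon_g^{-3/2}+\kappa^3\epsilon_H^{-3}\big)$$
*steps and $O(N+\log\Delta_{\rm init})$ trials.*

The RMSProp matrix divided by $\epsilon$ satisfies this with $\kappa=1+2/\epsilon$. For exact derivatives, the proposition thus removes the mixed term $\epsilon_g^{-2}\epsilon_H^{-1}$ from the rate of [11].

## 4 Trust region methods with Adagrad ellipsoids

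### 4.1 Convergence

For the matrices (2), the numerators in (3) are the increments of the quantity that controls the denominators. This lets the matrix bound itself.

**Theorem 2 (Critical powers).** *Use either matrix in (2).*

*(a) Suppose $\delta_H=0$ and $p\le4/3$, or $\delta_H>0$ and $p\le1$. Then $\sum_k\|g_k\|^2$ is bounded by a number depending only on $\epsilon,p,\gamma,\eta$. Hence the norms are uniformly equivalent and the gradients tend to zero.*

*(b) In all other cases, for every $\epsilon$, there are a smooth objective and an exact run with $\inf_k\|g_k\|>0$.*

### 4.2 Complexity with exact Hessians

**Theorem 3 (Sharp rate).** *Let $\delta_H=0$, $0<p<4/3$ and $\bar\kappa=\epsilon^{-4p/(4-3p)}$. Let $\epsilon,\epsilon_g,\epsilon_H$ be below a sufficiently small constant. With the diagonal matrix, the worst-case number of steps to an $(\epsilon_g,\epsilon_H)$-stationary point, over all runs satisfying Assumptions 1 and 2, is*
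$$\Theta\big(\epsilon_g^{-2}+\bar\kappa^{3/4}\epsilon_g^{-3/2}+\bar\kappa^{3}\epsilon_H^{-3}\big).$$
*The lower bound is attained by exact runs in dimension at most four. With the full matrix, the upper bound and the first two terms of the lower bound hold.*

The table compares the shapes. The term $\epsilon_g^{-2}$ is common to all of them.

| Ellipsoid | Factor of $\epsilon_g^{-3/2}$ | Factor of $\epsilon_H^{-3}$ | Status |
|---|---|---|---|
| RMSProp | $\epsilon^{-3/4}$ | $\epsilon^{-3}$ | upper bound |
| Diagonal Adagrad, $p=1/2$ | $\epsilon^{-3/5}$ | $\epsilon^{-12/5}$ | sharp |
| Diagonal Adagrad, $p=1$ | $\epsilon^{-3}$ | $\epsilon^{-12}$ | sharp |

In the four-dimensional examples, (1) has several global minimizers and we select one. The cubic price does not depend on this freedom. It also arises for the preconditioned Steihaug–Toint solver [15] used in the experiments of [11].

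**Proposition 2 (Other solvers).** *Use the diagonal matrix with $p=1$, $\delta_H=0$ and small $\epsilon$. There is a normalized objective, in dimension $O(\epsilon^{-3})$, on which $\Omega(\epsilon^{-3})$ steps are needed to bring $\|g_k\|$ below a fixed positive constant. This holds for every solver that is exact when $B_k=0$.*

### 4.3 Inexact derivatives

**Theorem 4 (Hessian errors).** *Use either matrix with $p=1$, and let $\delta_H>0$ and $\epsilon_g\le1/2$. The worst-case number $N$ of steps to reach $\|g_k\|\le\epsilon_g$ satisfies*
$$\epsilon\big(e^{3\eta\delta_H/(16\epsilon)}-1\big)\;\le\;N\;\le\;C\,\epsilon^{-3}e^{C\delta_H/\epsilon}\,\epsilon_g^{-2}$$
*for a constant $C$. The lower bound holds on a convex quadratic, for every realization of an unbiased sub-sampled Hessian.*

For $p<1$ the cost remains polynomial, by (8) below.

**Why exact gradients?** Small gradient noise can freeze the method. Take $\mathcal L=x^2/2$ on $\mathbb R^{1+m}$, $x_0=1$, exact Hessians and the diagonal matrix with $p=1$. Give each gradient estimate an error $\pm\sqrt\epsilon$ in each of the last $m$ coordinates. After $n$ estimates at $w_0$, the matrix is $\operatorname{diag}(1+n/\epsilon,1+n,\dots,1+n)$. An exact trial predicts a decrease of at least $\Delta\sqrt{m\epsilon/(2n)}$ and achieves at most $\Delta\sqrt{\epsilon/n}$. If $m>2/\eta^2$, no trial is ever accepted.

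## 5 Conclusion

With exact gradients, the Adagrad ellipsoid keeps the usual dependence on the target accuracy. Its cost lies in the damping constant, and is polynomial for exact Hessians and exponential for inexact ones. The square root of the matrix avoids the exponential cost. These are worst-case statements, compatible with the good average behaviour reported in [11]. We have not determined whether the $\epsilon_H^{-3}$ term of Theorem 3 is sharp in $\epsilon$ for the full matrix.

# Appendix A: Proofs

## A.1 Notation

The norm $\|\cdot\|$ is Euclidean, and $C$ denotes constants depending only on $\gamma,\eta,\nu,p$. For a trial step $s$ with radius $\Delta$, write $P=m_k(0)-m_k(s)$.

Since $\mathcal L(w_k)$ is nonincreasing, $\|g_k\|^2\le2L_gF\le2$. Also $\|B_k\|\le2$. If $I\preceq A_k\preceq\kappa I$, the trust region lies between the Euclidean balls of radii $\Delta/\sqrt\kappa$ and $\Delta$. Assumption 2 and Taylor's theorem therefore give
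$$P\ge\frac{\|g_k\|}2\min\Big\{\frac\Delta{\sqrt\kappa},\frac{\|g_k\|}2\Big\},\qquad P\ge-\frac{\nu\lambda_{\min}(B_k)\Delta^2}{2\kappa}, \tag{4}$$
$$\text{the trial is rejected}\ \Longrightarrow\ (1-\eta)P<\tfrac12\delta_H\Delta^2+\tfrac16\Delta^3. \tag{5}$$

## A.2 Upper bounds

We first bound the radius by the current gradient, rather than by the smallest gradient seen so far.

**Lemma 1 (The radius tracks the gradient).** *In the setting of Theorem 1(a), let*
$$Y_k=\kappa_k^{1/4}+\delta_H\kappa_k^{1/2},\qquad C_0=\max\Big\{\frac{2\gamma}{1-\eta},\frac1{\gamma-1}\Big\}.$$
*Every trial at $w_k$ satisfies $q:=\|g_k\|/\Delta\le C_0Y_k$.*

*Proof.* Consider a rejected trial with $q\ge2$. The minimum in (4) is then its first entry. By (5) and $\Delta\le\sqrt2/q$,
$$(1-\eta)\,q/\sqrt{\kappa_k}<\delta_H+1/q.$$
Solving this quadratic inequality gives $q\le Y_k/(1-\eta)$. As $Y_k\ge1$, every rejected trial has $q\le2Y_k/(1-\eta)$.

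Now use induction over the trials. Initially $q\le\sqrt2$. After a rejection, the new ratio is $\gamma q\le C_0Y_k$. After an acceptance, $\|g_{k+1}\|\le\|g_k\|+\Delta$. The new ratio is then at most $\sqrt2$ if the cap is active, and otherwise at most $(C_0Y_k+1)/\gamma\le C_0Y_k\le C_0Y_{k+1}$. ∎

**Proof of Theorem 1(a).** If $g_k\ne0$, Lemma 1 bounds the radius below, so some trial at $w_k$ is accepted. By (4) and $C_0\ge2$,
$$\mathcal L(w_k)-\mathcal L(w_{k+1})\ge\frac{\eta\|g_k\|^2}{2C_0Y_k\sqrt{\kappa_k}}.$$
Summing gives (3) with $C_1=2C_0/\eta$. ∎

**Proof of Proposition 1.** Put
$$r=\nu(1-\eta)\min\{\epsilon_g^{2/3},\ \epsilon_g^{1/2}\kappa^{-1/4},\ \epsilon_H/\kappa\}\le1.$$
At an iterate that is not $(\epsilon_g,\epsilon_H)$-stationary, one of the two inequalities in (4) gives
$$P\ge\frac{\min\{\Delta,r\}^3}{4(1-\eta)}.$$
By (5), trials with $\Delta\le r$ are accepted, so all radii are at least $r/\gamma$ until stationarity is reached. Each step decreases $\mathcal L$ by at least $\eta r^3/(4\gamma^3)$, so there are at most $N=4\gamma^3/(\eta r^3)$ steps. The radius bound also limits the number of rejections to $N+\log_\gamma(\gamma\Delta_{\rm init}/r)$. ∎

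**Proof of Theorem 2(a).** Let $\sigma_k=1+\epsilon^{-1}\sum_{j\le k}\|g_j\|^2$, with $\sigma_{-1}=1$, and let $\Lambda(\sigma)=\sigma^{3p/4}+\delta_H\sigma^p$. Both matrices satisfy $I\preceq A_k\preceq\sigma_k^pI$. Hence (3) reads
$$\sum_k\frac{\sigma_k-\sigma_{k-1}}{\Lambda(\sigma_k)}\le\frac{C_1}\epsilon. \tag{6}$$
For $\sigma\in[\sigma_{j-1},\sigma_j]$ we have $\sigma_j\le\sigma+2/\epsilon$. Therefore
$$\int_{1+2/\epsilon}^{\sigma_k+2/\epsilon}\frac{d\sigma}{\Lambda(\sigma)}\le\frac{C_1}\epsilon\qquad\text{for all }k. \tag{7}$$
In both cases of (a), $\Lambda(\sigma)\le2\sigma$ for $\sigma\ge1$. Thus $\sigma_k\le(1+2/\epsilon)e^{2C_1/\epsilon}$. ∎

**Upper bound in Theorem 3.** By (6), $\sigma_k\le1+C_1\Lambda(\sigma_k)/\epsilon$. Consequently
$$\sigma_k\le\begin{cases}C\epsilon^{-4/(4-3p)}&\text{if }\delta_H=0,\ p<4/3,\\ C\big(\epsilon^{-4/(4-3p)}+(\delta_H/\epsilon)^{1/(1-p)}\big)&\text{if }p<1.\end{cases} \tag{8}$$
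Apply Proposition 1 with $\kappa=C\bar\kappa$. ∎

**Upper bound in Theorem 4.** Let $b=3\epsilon^{-4}\ge1+2/\epsilon$. For $\sigma\ge b$ we have $\Lambda(\sigma)\le(\epsilon+\delta_H)\sigma$. So (7) gives $\sigma_k\le\bar\sigma:=b\,e^{C_1(1+\delta_H/\epsilon)}$. By (3),
$$N\epsilon_g^2\le C_1\Lambda(\bar\sigma)\le C_1\,\epsilon\, e^{\delta_H/\epsilon}\bar\sigma.\qquad∎$$

**The Steihaug–Toint solver.** With preconditioner $A_k$, this solver attains the Cauchy decrease in the variables $A_k^{1/2}s$, but need not satisfy Assumption 2. It guarantees
$$P\ge\tfrac12\|g_k\|\min\{\Delta/\sqrt{\kappa_k},\ \|g_k\|/(2\kappa_k)\}.$$
By (5), a rejected trial has $q\le2\sqrt{\kappa_k}/(1-\eta)$. Lemma 1 thus holds with $Y_k=\sqrt{\kappa_k}$, and $\sum_k\|g_k\|^2/\kappa_k\le C_1$. Hence Theorem 2(a) and the upper bound of Theorem 4 hold for this solver with $\delta_H$ replaced by $1$.

**Adding the gradient at every trial.** Suppose this is done with $p=1$, $\delta_H=0$ and $\Delta_{\max}<\infty$. The proofs of Lemma 1, (3) and Proposition 1 allow $A_k$ to grow between trials. After $T$ trials the accumulator satisfies $\sigma\le1+2T/\epsilon$.

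Trials with $\|g_k\|^2\le1/T$ contribute at most $1/\epsilon$ to $\sigma$. By Lemma 1, every other gradient is added at most $J=O(\log(2T\Delta_{\max}/\epsilon))$ times. Counting the last iterate separately, (3) gives
$$\sigma\le1+\big(1+J(2+C_1\sigma^{3/4})\big)/\epsilon.$$
So $\sigma=O((J/\epsilon)^4)$, and the upper bound of Theorem 3 persists up to logarithmic factors.

## A.3 Lower bounds with exact Hessians

### Proof sketch

The gradient always points along one direction $x$, so the ellipsoid shrinks there. Weak negative curvature draws each step sideways, along a long axis, without leaving any trace in the gradients. Small bumps at the trial points then force the rejection of all radii above order $\|g_k\|^{1/2}\kappa_k^{-1/4}$. The sideways motion keeps the bumps apart, so the Hessian stays Lipschitz.

### Proof

**Lemma 2 (Planting).** *Take disjoint closed balls with centres $c_i$ and radii $R_i\le1$, where $R_i\to0$ if there are infinitely many. Let $Q_i$ be polynomials of degree at most two with $\|\nabla^jQ_i(0)\|\le KR_i^{3-j}$ for $j=0,1,2$. Then some $E\in C^2$ vanishes outside the balls and equals $Q_i(\cdot-c_i)$ near each $c_i$. Moreover, $|E|$, $\|\nabla^2E\|$ and the Lipschitz constant of $\nabla^2E$ are at most $CK$, independently of the dimension.*

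*Proof.* Let $\chi(v)=\chi_0(\|v\|^2)$ be a smooth cutoff that equals $1$ near $0$ and is supported in the open unit ball. Set
$$E(w)=\sum_i\chi\big((w-c_i)/R_i\big)\,Q_i(w-c_i).$$
For $j\le3$, the $j$-th derivative of the $i$-th term is bounded by $CKR_i^{3-j}$. The supports are disjoint, so the partial sums converge in $C^2$ and have third derivatives bounded by $CK$. ∎

We say that adding $E$ *plants* $Q_i$ at $c_i$.

Fix a smooth nonincreasing $\vartheta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,2]$, vanishes on some $[x_*,\infty)$, and satisfies $|\vartheta'|\le\sqrt\vartheta$ and $|\vartheta''|\le1$. The square of a sufficiently stretched smooth step has these properties. Also put $c=\frac12\sqrt{1-\eta}$.

**Lemma 3 (Slow runs).** *Use orthonormal coordinates $(x,z,y_1,y_2)$ on $\mathbb R^4$, and let $h\in[0,1]$. Assume the following.*

- *The function $\psi:\mathbb R\to[0,1]$ is infinitely differentiable and nonincreasing, with $|\psi'|\le\sqrt\psi$, $|\psi''|\le1$ and $\int_0^\infty\psi<\infty$. The number $X>0$ satisfies $\psi(X)>0$.*
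- *Whenever $g_0,\dots,g_k$ are multiples of $e_x$, the norm is $A_k=\operatorname{diag}(\kappa_k,\zeta_k,1,1)$. Here $\kappa_k\ge1$ is nondecreasing, $\zeta_k\ge1$, and $\zeta_k=\kappa_k$ if $h>0$.*

*Then there are $n\le\infty$, an objective with $L_g,L_H\le C$ and $F\le C+\int_0^\infty\psi$, and an exact run from $w_0=0$ with $\delta_H=0$, such that for all $k<n$*
$$g_k=-\psi(x_k)e_x,\qquad\lambda_{\min}(B_k)\le-h,\qquad0<x_{k+1}-x_k\le\tfrac12\sqrt{\psi(x_k)}\,\kappa_k^{-3/4}. \tag{9}$$
*If $n<\infty$, then $x_n>X$ or $\psi(x_n)\kappa_n^{3/2}<h^2$.*

*Proof.* We start from the background function $\phi(x)+h\cos z$, where $\phi(x)=\int_x^\infty\psi$. Let $\theta=\arctan c$. Let $u_k=e_{y_1}$ for even $k$ and $u_k=e_{y_2}$ for odd $k$.

*Step 1: the intended run.* We define it recursively, up to the first index $n$ that satisfies one of the two stopping conditions. Given $w_k$, set
$$a_k=\psi(x_k),\qquad b_k=-\psi'(x_k)\in[0,\sqrt{a_k}],\qquad r_k=c\sqrt{a_k}\,\kappa_k^{-1/4},$$
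where $\kappa_k$ is computed from the gradients $-a_je_x$, $j\le k$. The $r_k$ are nonincreasing and below $1$.

We intend to reject all radii above $r_k$ and accept the first radius $\Delta_k\le r_k$. The first trial radius at $w_k$ is at least $\Delta_{k-1}$, or at least $1$ if $k=0$. By induction,
$$r_k/\gamma<\Delta_k\le r_k. \tag{10}$$
Define
$$\xi_k=\frac{\Delta_k\cos\theta}{\sqrt{\kappa_k}},\qquad\lambda_k=\frac{a_k/\xi_k-b_k}{\kappa_k},\qquad s_k(\Delta)=\xi_ke_x+\sqrt{\Delta^2-\Delta_k^2\cos^2\theta}\;u_k,$$
and $w_{k+1}=w_k+s_k(\Delta_k)$. Then $\xi_k\le c\sqrt{a_k}\kappa_k^{-3/4}$, so $b_k\xi_k\le a_k/2$. Together with (10), this gives
$$\lambda_k\kappa_k\ge\frac{a_k}{2\xi_k}\ge\sqrt{a_k}\,\kappa_k^{3/4}\ge h,\qquad0<\lambda_k\le\frac{a_k}{\kappa_k\xi_k}\le C\Delta_k,\qquad a_k\xi_k\le C\Delta_k^3. \tag{11}$$

*Step 2: separation.* Let group $k$ consist of $w_k$ and the finitely many trial points $w_k+s_k(\gamma^i\Delta_k)$, $i\ge1$, that are to be rejected. Project to the $y$-plane, and write points as $\alpha u_{k+1}+\beta u_k$ relative to the projection of $w_{k+1}$.

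The point $w_k$ has $\beta=-\Delta_k\sin\theta$. The rejected points have $\alpha=0$, and their $\beta$-values are positive and at least $(\gamma-1)\Delta_k$ away from $0$ and from each other.

Every later iterate or trial point is reached from $w_{k+1}$ by moves that alternate between $u_{k+1}$ and $u_k$, beginning with $u_{k+1}$. A move from $w_j$ has length at most $\gamma\Delta_{j-1}$, and the preceding move has length $\Delta_{j-1}\sin\theta$. So all later points lie in the cone
$$0\le\beta\le\Gamma\alpha,\qquad\Gamma=\gamma/\sin\theta.$$
The rejected points of group $k$ are at distance at least $(\gamma-1)\Delta_k/\sqrt{1+\Gamma^2}$ from this cone.

Hence, for a constant $c'\in(0,1)$, each point of group $k$ is at least $c'\Delta_k$ away from the rest of its group and from all later points. By (10), $\Delta_j<\gamma\Delta_k$ for $j\ge k$. The balls of radius $c'\Delta_k/(3\gamma)$ around the points of group $k$, for all $k<n$, are therefore disjoint.

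If $n<\infty$, these balls do not contain $w_n$. If $n=\infty$, then $\sum_k\xi_k\le X$ and $a_k\ge\psi(X)$. By (10) this forces $\kappa_k\to\infty$, so the radii tend to zero.

*Step 3: the objective.* Plant $-\frac12\lambda_k(u_k^\top s)^2$ at $w_k$. At each rejected point of group $k$, plant the constant $\phi(x_k)-\phi(x_{k+1})\in[0,a_k\xi_k]$. By (11) and Lemma 2, the resulting objective has the stated bounds on $L_g$, $L_H$ and $F$. Its derivatives at $w_k$ are
$$g_k=-a_ke_x,\qquad B_k=b_ke_xe_x^\top-he_ze_z^\top-\lambda_ku_ku_k^\top.$$

*Step 4: the algorithm follows the intended run.* For every $\Delta\ge\Delta_k$, the definitions and (11) give
$$\lambda_k>0,\qquad B_k+\lambda_kA_k\succeq0,\qquad(B_k+\lambda_kA_k)s_k(\Delta)=-g_k,\qquad\|s_k(\Delta)\|_{A_k}=\Delta.$$
These four conditions imply that $s_k(\Delta)$ is a global minimizer of (1); see [4, Corollary 7.2.2], applied in the variables $A_k^{1/2}s$.

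For the trials with $\Delta>\Delta_k$, the planted constant cancels the decrease. Thus $\rho=0$, and they are rejected. For $\Delta=\Delta_k$,
$$P=a_k\xi_k-\tfrac12b_k\xi_k^2+\tfrac12\lambda_k\kappa_kc^2\xi_k^2\ge\tfrac34a_k\xi_k.$$
The actual decrease is at least $a_k\xi_k-\frac12b_k\xi_k^2-\frac16\xi_k^3$. Since $\lambda_k\kappa_k\xi_k\le a_k$ and $\xi_k^2\le c^2a_k$, it falls short of $P$ by at most $\frac23c^2a_k\xi_k\le(1-\eta)P$. This trial is accepted. ∎

To apply the lemma to (2), take $e_x=(1,1,0,0)/\sqrt2$ and $e_z=(1,-1,0,0)/\sqrt2$, and let $y_1,y_2$ be the last two coordinates. The diagonal matrix has
$$\kappa_k=\zeta_k=\Big(1+\frac1{2\epsilon}\sum_{j\le k}\|g_j\|^2\Big)^p.$$
The full matrix has $\kappa_k=\sigma_k^p$ and $\zeta_k=1$, so it is covered when $h=0$.

**Proof of Theorems 1(b) and 2(b) for $\delta_H=0$.** Take $h=0$ and $\psi(x)=\vartheta(x-X)$. For Theorem 1(b), use $A_k=\operatorname{diag}(\kappa_k,1,1,1)$ and $X=\sum_k\kappa_k^{-3/4}$. For Theorem 2(b), use $X=\sum_{k\ge1}(2\epsilon/k)^{3p/4}$, which is finite because $p>4/3$. In both cases, (9) gives $x_k\le X/2$ by induction. Hence $n=\infty$ and $\|g_k\|=1$ for all $k$. ∎

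**Lower bound in Theorem 3.** It suffices to attain each of the three terms on an objective with $L_g,L_H,F\le M$, for a constant $M$. To normalize, apply the construction with $(M^2\epsilon,M\epsilon_g,M\epsilon_H)$ and divide the objective by $M$.

*Second and third terms.* For $0<\tau\le1/x_*$ and $h\le1/2$, apply Lemma 3 with
$$\psi(x)=\tfrac12\vartheta(x)+\tau\vartheta(\tau x),\qquad X=2/\tau.$$
Cauchy–Schwarz gives $|\psi'|\le(\frac12+\tau^3)^{1/2}\sqrt\psi\le\sqrt\psi$. Also $|\psi''|\le1$ and $\int_0^\infty\psi\le\frac32x_*$. We seek a lower bound on $n$, so we may assume $n<\infty$.

While $x_k\le2$ we have $\psi(x_k)\ge1/2$. Then neither stopping condition holds, and $\kappa_k\ge((k+1)/(8\epsilon))^p$. Let $m\le n$ be the first index with $x_m>2$. By (9),
$$2<\frac12\sum_{k=1}^m\Big(\frac{8\epsilon}k\Big)^{3p/4}\le C\epsilon\Big(\frac m\epsilon\Big)^{1-3p/4}.$$
So $m/\epsilon=\Omega(\epsilon^{-4/(4-3p)})$. It follows that $\kappa_k\ge\kappa_*:=c_1\bar\kappa$ for all $k\ge m$, with a constant $c_1>0$.

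Suppose that $h^2\le\tau\kappa_*^{3/2}$. As $\psi\ge\tau$ on $(-\infty,X]$, the construction can only stop with $x_n>X$. On $[1/\tau,2/\tau]$ we have $\psi=\tau$. The steps that start in this interval cover a distance of at least $1/\tau-1/2\ge1/(2\tau)$, and each covers at most $\frac12\sqrt\tau\,\kappa_*^{-3/4}$. Therefore
$$n\ge\kappa_*^{3/4}\tau^{-3/2}.$$

With $h=0$ and $\tau=2\epsilon_g$, every iterate before $w_n$ has $\|g_k\|>\epsilon_g$. This gives the second term for both matrices.

For the diagonal matrix, take $h=2\epsilon_H$ and $\tau=h^2\kappa_*^{-3/2}$, which is admissible for small $\epsilon_H$. Every iterate before $w_n$ has $\lambda_{\min}(B_k)<-\epsilon_H$, and $n\ge\kappa_*^3h^{-3}$. This gives the third term.

*First term.* If $2\epsilon_g(5/\epsilon)^p>1$, then $\epsilon_g^{-1}\le C\bar\kappa$, and the second term dominates the first. Otherwise let $\ell=\sqrt{\epsilon_g}$ and use, on $\mathbb R^2$, the background
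$$-\cos(x-\ell y)-\ell^2\sin(x-\ell y)+\int_{\ell^3y}^\infty\vartheta.$$
At the points $w_k=k(\ell^2,\ell)$, $0\le k\le\ell^{-4}$, plant $-\ell^3s_y+\ell s_xs_y$ on balls of radius $\ell/3$. Then $g_k=-(\ell^2,\ell^3)$ and $B_k=\operatorname{diag}(1,\ell^2)$.

The Newton step is $s=(\ell^2,\ell)$, and its predicted and actual decreases both equal $\ell^4$. Since $\sigma_k\le5/\epsilon$, we have $\|s\|_{A_k}^2\le2\epsilon_g(5/\epsilon)^p\le1$. So all these steps are feasible and accepted, while $\|g_k\|>\epsilon_g$ for all $k\le\epsilon_g^{-2}$. ∎

**Proof of Proposition 2.** We normalize at the end as above. Let $n=\lfloor\epsilon^{-3}/16\rfloor$, take coordinate vectors $e_x,u_0,\dots,u_{n-1}$, and start at $w_0=0$ with the background $\int_x^\infty\vartheta$. Put $\kappa_k=1+(k+1)/\epsilon$ and $v_k=c\kappa_k^{-1/2}$.

We arrange that $g_k=-e_x-v_ku_k$ and $B_k=0$ for $k<n$. The entries of $A_k$ along $e_x$ and $u_k$ are then $\kappa_k$ and $\alpha_k=1+v_k^2/\epsilon\le1+c^2$. The unique solution of (1) is
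$$s=\Delta\,\frac{\kappa_k^{-1}e_x+v_k\alpha_k^{-1}u_k}{(\kappa_k^{-1}+v_k^2/\alpha_k)^{1/2}}.$$
Its $x$-component is at most $\Delta\kappa_k^{-1/2}$, and its $u_k$-component is $\beta_k\Delta$ with $\beta_k\ge c/2$.

We intend to accept the first radius $\Delta_k\le r_k:=\kappa_k^{-1/4}$, so (10) holds again. Then
$$x_n\le\sum_{k=1}^n(\epsilon/k)^{3/4}\le4\epsilon^{3/4}n^{1/4}\le2.$$
Thus the background is linear along the run, and each intended step has $\rho=1/(1+c^2/\alpha_k)\ge\eta$.

Plant $-v_ku_k^\top s$ at $w_k$ on a ball of radius $c'\Delta_k$, noting that $v_k\le\gamma^2\Delta_k^2$. At a trial point with radius $\Delta>r_k$, the background decrease is at most $\min\{\Delta^3,x_*\}$. Cancel it by planting a constant on a ball of radius $c'\min\{\Delta,1\}$.

It remains to check that the balls are disjoint. In units of $\Delta_k$, their $u_k$-coordinates lie:

- within $c'$ of $0$, for the ball at $w_k$;
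- within $c'\gamma^i$ of $\beta_k\gamma^i$, $i\ge1$, for the rejected trials from $w_k$;
- within $c'\gamma^2$ of $\beta_k$, for all later balls.

These intervals are disjoint for a small constant $c'$, so Lemma 2 applies. The run has $\|g_k\|\ge1$ for all $k<n$. ∎

## A.4 Lower bounds with inexact Hessians

On $\mathbb R^3$, let $\mathcal L=\frac\alpha2x^2$ with $0<\alpha\le1$. This is the average of the two losses $\frac\alpha2x^2\pm\frac{\delta_H}2(y_1^2-y_2^2)$. Sampling one of them gives the unbiased Hessian $B_k=\operatorname{diag}(\alpha,\pm\delta_H,\mp\delta_H)$. Let $A_k=\operatorname{diag}(\kappa_k,1,1)$. Both matrices in (2) have this form, with $\kappa_k=\sigma_k^p$.

For either sign, an exact trial predicts $P\ge\delta_H\Delta^2/2$. By convexity, its actual decrease is at most $\|g_k\|\Delta/\sqrt{\kappa_k}$. Acceptance therefore requires $\Delta\le2\|g_k\|/(\eta\delta_H\sqrt{\kappa_k})$, and so
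$$\mathcal L(w_k)-\mathcal L(w_{k+1})\le\frac{2\|g_k\|^2}{\eta\delta_H\kappa_k}. \tag{12}$$
For the matrices (2), summing (12) gives
$$\mathcal L(w_0)-\mathcal L(w_N)\le\frac{2\epsilon}{\eta\delta_H}\int_1^{\sigma_{N-1}}\sigma^{-p}\,d\sigma. \tag{13}$$

**Proof of Theorem 1(b) for $\delta_H>0$.** Here $\sum_k\kappa_k^{-1}<\infty$. Start at $x_0=1$, so that $\|g_k\|\le\alpha$. For small $\alpha$, (12) bounds the total decrease by $\alpha/4$. Hence $x_k^2\ge1/2$ for all $k$. ∎

**Proof of Theorem 2(b) for $\delta_H>0$.** For $p>1$, the right side of (13) is at most $2\epsilon/(\eta\delta_H(p-1))$. Take $\alpha=1$ and $x_0^2/2$ larger than this number. Then $|x_k|$ stays bounded away from zero. ∎

**Lower bound in Theorem 4.** Take $p=\alpha=x_0=1$, so that $\sigma_{N-1}\le1+N/\epsilon$. Reaching $\|g_N\|\le1/2$ requires a decrease of $3/8$. By (13),
$$\log(1+N/\epsilon)\ge\frac{3\eta\delta_H}{16\epsilon}.\qquad∎$$
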